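\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand{\size}{\mathrm{size}}
\newcommand{\qn}{\mathrm{qn}}
\newcommand{\qr}{\mathrm{qr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Same}{\mathrm{Same}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
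\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Minimal First-Order Separators of Two Graphs\\ are PSPACE-hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A minimal separator explains the difference between two entities by a shortest formula that is true of one and false of the other. We determine the complexity of this task for first-order logic and two finite graphs. The decision problem is $\PSPACE$-complete. Moreover, for every small $\varepsilon>0$ it is $\PSPACE$-hard to tell whether two $N$-vertex graphs have a separator of size at most $N^{\varepsilon}$ or agree on all sentences with at most $N^{1/3-\varepsilon}$ variables, even with counting quantifiers. Hence, unless $\Ptime=\PSPACE$, the least size, number of quantifiers and quantifier rank of a separator cannot be efficiently approximated within any polynomial of the optimum. For the least number of variables the same gap is $\EXPTIME$-hard. For structures whose arity depends on $\varepsilon$, and under randomized reductions, the exponent $1/3$ improves to the optimal value $1$. The main tool compresses an exponentially large system of parity equations to polynomial size while approximately preserving its refutation width up to a polynomial threshold.
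\end{abstract}

\section{Introduction}

When two similar objects are treated differently, a natural first question is what tells them apart. Geibinger, Jaakkola, Kuusisto, Liu and Vilander \cite{GJKLV} turned questions of this kind into optimization problems over an arbitrary logic. Their \emph{minimal separator problem} asks for a shortest formula that holds on one side of a comparison and fails on the other. Their \emph{contrastive explanations} consist of two differentiating formulas and a shared context, and the differentiating formulas are again separators. They analysed these problems for propositional logic, where the minimal separator problem is $\Sigma_2^p$-complete.

That hardness comes from comparing large sets of assignments. Two individual assignments, if distinct, are separated by one literal. For relational data the situation is different, since the elements of one structure come with no correspondence to those of the other. In this work we study the most basic relational case: the input is a pair of explicitly given graphs, and the separator is a first-order sentence. One may hope that if the graphs differ in a simple way, then some reasonably short account of the difference can be found efficiently, even if the shortest one cannot.

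We show that this is impossible unless $\Ptime=\PSPACE$. For every $0<\varepsilon<1/6$ it is $\PSPACE$-hard to distinguish the following two cases for graphs with $N$ vertices (Theorem~\ref{thm:graphs}).
\begin{itemize}
\item Some first-order sentence of size at most $N^{\varepsilon}$ separates the graphs.
\item No sentence with at most $N^{1/3-\varepsilon}$ variables separates them, whatever its size and even if it uses counting quantifiers.
\end{itemize}
One reduction thus covers formula size, number of quantifiers and quantifier rank. It also shows that the exact problem for size is $\PSPACE$-complete. If the first case only promises a separator with $N^\varepsilon$ variables, the problem becomes $\EXPTIME$-hard. Consequently, and without any complexity assumption, no polynomial-time algorithm approximates within a factor $N^{1/3-\varepsilon}$ the number of variables needed to separate two graphs. With counting quantifiers this number is, up to an additive constant, the least dimension of the Weisfeiler--Leman algorithm that distinguishes them \cite{CFI}.

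For relations of higher arity, fixed in terms of $\varepsilon$, a randomized reduction widens the gap to $N^{\varepsilon}$ versus $N^{1-\varepsilon}$ (Theorem~\ref{thm:arity}). This exponent is optimal, because a separator of size $O(N)$ exists whenever the structures are not isomorphic.

Our graphs encode systems of linear equations over $\F_2$, and separators correspond to refutations that mention few variables at a time. The difficulty is that a refutation may add its lines together. If lines represent machine configurations, a refutation with room for many of them may try to forge a new configuration as a sum of old ones. We prevent this in two steps. First, we encode the elements of an exponentially large field by sparse vectors of polynomial length. Every moderately sparse vector that passes certain linear checks then determines a small set of field elements. Second, we enforce the checks by a long chain of small equations, of which a narrow line can touch only a part. The result is a general compression theorem for parity systems described by circuits (Theorem~\ref{thm:compression}).

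\paragraph{\textbf{Related Work}}

Short propositional explanations are studied in \cite{GJKLV,JJKRV}, and Jaakkola \cite{Jaakkola} recently proved that propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions. For Hennessy--Milner logic, finding a smallest formula that distinguishes two states is $\mathsf{NP}$-hard \cite{MG}. In first-order logic, the size of separators is characterized by formula size games \cite{AI,HV} and their number of quantifiers by multi-structural games \cite{CFIKLS}. Vinall-Smeeth \cite{VS} gives lower bounds on the number of quantifiers when the number of variables is fixed.

The closest complexity results concern exact optimization. Pezzoli \cite{Pezzoli} proved that deciding the winner of the Ehrenfeucht--Fra\"iss\'e game, and so the least quantifier rank of a separator, is $\PSPACE$-complete. Equivalence in $k$-variable logic is $\Ptime$-complete for fixed $k\geq 2$ \cite{Grohe}. When $k$ is part of the input, the existential pebble game is $\EXPTIME$-complete \cite{KP}, and Berkholz \cite{Berkholz} raised the corresponding question for equivalence. The counting version was shown to be $\mathsf{coNP}$-hard in \cite{Seppelt,LRS}. Corollary~\ref{cor:exact} includes a positive answer to this question, but we make no priority claim for that exact statement. Our contributions are the polynomial gaps and the complexity of minimal size. We know of no earlier polynomial-factor hardness for any of these measures on pairs of structures.

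Several ingredients are borrowed. The passage from equations to structures follows Cai, F\"urer and Immerman \cite{CFI} and Berkholz and Nordstr\"om \cite{BN}. Width lower bounds from expansion go back to Ben-Sasson and Wigderson \cite{BSW}, and layered parity systems built from expanders appear in \cite{GLN}. Razborov's hardness condensation \cite{Razborov,BN}, which we use in Theorem~\ref{thm:arity}, reduces the number of variables but not the number of equations. The compression in \cite{GLNS} reduces both for specific grid-like systems. Our encoding is the Parvaresh--Vardy code \cite{PV} with parameters as in \cite{GUV}, and our decoding is a form of the classical decoding of binary BCH codes \cite{Peterson}. We took the idea of constraining a sparse evaluation table by its power sums from a hardness proof of OpenAI for the closest vector problem \cite{OpenAI}. No result of that work is used.

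\section{Preliminaries}

Vocabularies are fixed, finite and relational, and structures are finite. A \textbf{graph} is simple, undirected and uncoloured. The \textbf{size} of a first-order formula is its number of symbols, where each variable counts as one symbol and parentheses are not counted. A \textbf{separator} of $\A$ from $\B$ is a sentence that is true in $\A$ and false in $\B$. We write $\size(\A,\B)$, $\qn(\A,\B)$, $\qr(\A,\B)$ and $\var(\A,\B)$ for the least size, number of quantifiers, quantifier rank and number of distinct variables of a separator. All four are $\infty$ if $\A\cong\B$. A sentence of rank $r$ can be written with $r$ variables, so
\begin{equation}\label{eq:measures}
\var(\A,\B)\leq \qr(\A,\B)\leq \qn(\A,\B)\leq \size(\A,\B).
\end{equation}

We write $\A\equiv^{k}\B$ if the structures agree on all sentences with at most $k$ variables, where the \textbf{counting quantifiers} $\exists^{\geq i}$ are allowed. In each round of the \textbf{bijective $k$-pebble game}, Spoiler lifts one of $k$ pairs of pebbles, Duplicator chooses a bijection $f$ between the universes, and Spoiler puts the pair on some element $a$ and on $f(a)$. If Duplicator can play forever so that the pebbles define a partial isomorphism, then $\A\equiv^k\B$ \cite{Hella}.

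We view the subsets of a finite set as vectors over $\F_2$, so $+$ denotes symmetric difference. A \textbf{parity system} is a triple $\Sigma=(V,\mathcal{A},x_*)$, where $V$ is a finite set of variables, $\mathcal{A}$ is a family of subsets of $V$ called \textbf{axioms}, and $x_*\in V$ is the \textbf{target}. An axiom stands for the equation saying that its variables sum to $0$. A \textbf{derivation} is a finite binary tree whose nodes are labelled with subsets of $V$, called \textbf{lines}. Each leaf is an axiom or $\emptyset$, and each inner line is the sum of its two children. The \textbf{width} is the largest size of a line, and the \textbf{depth} is the height of the tree. A \textbf{refutation} is a derivation with root $\{x_*\}$. It shows that the equations have no solution with $x_*=1$.

Large systems will be given by circuits. Let $C$ be a Boolean circuit of fan-in at most two with $s\geq 2$ nodes, inputs included. We call $s$ its \textbf{size}. Suppose that it has $rm$ distinct output nodes, divided into $r$ words of $m$ bits. A word beginning with $1$ denotes a variable, and a word beginning with $0$ denotes $\emptyset$. Each input of $C$ gives an axiom, namely the sum of the $r$ output words. Together with a word for the target, $C$ \textbf{describes} the resulting system.

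\section{Separating Two Structures}

Every structure $\A$ is defined up to isomorphism by a sentence $\Delta_\A$ of polynomial size. The following problem is the decision version of the minimal separator problem of \cite{GJKLV} for the input $(\Delta_\A,\Delta_\B)$.

\begin{definition}
The \textbf{minimal separator problem for two structures} has the following form.

\noindent\textbf{Input:} Structures $\A$ and $\B$ and a number $k$.

\noindent\textbf{Output:} Whether $\size(\A,\B)\leq k$.
\end{definition}

\begin{example}
Let $\A$ consist of $2n$ disjoint triangles and $\B$ of $n$ disjoint cycles of length six. A sentence defining either graph must grow with $n$. The sentence $\exists x\exists y\exists z\,(Exy\land Eyz\land Ezx)$ separates them for every $n$. \eofex
\end{example}

\begin{remark}
Separators also govern the contrastive explanations of \cite{GJKLV}. For entities $\A,\B$ and properties $\varphi,\psi$, such an explanation is a triple $(\theta,\theta',\chi)$ with
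\[
\Delta_\A\vDash\theta\land\chi\vDash\varphi\land\neg\psi
\quad\text{and}\quad
\Delta_\B\vDash\theta'\land\chi\vDash\neg\varphi\land\psi .
\]
Both structures satisfy $\chi$, so $\theta$ and $\neg\theta'$ separate $\A$ from $\B$. Conversely, for $\varphi=\Delta_\A$ and $\psi=\Delta_\B$, every separator $\theta$ gives the triple $(\theta,\neg\theta,\Delta_\A\lor\Delta_\B)$. In this case the least possible value of $\size(\theta)+\size(\theta')$ is within $1$ of $2\,\size(\A,\B)$. Our lower bounds therefore apply to the contrast alone, when the shared context is not charged for.
\end{remark}

The next observation limits the gap that any reduction can achieve.

\begin{proposition}\label{prop:linear}
Non-isomorphic structures with $N$ elements each have a separator of size $O(N)$.
\end{proposition}
\begin{proof}
The code of an enumeration $x_1,\dots,x_N$ of a structure lists the truth values of all atoms $R(x_{i_1},\dots,x_{i_a})$, ordered lexicographically by $(R,i_1,\dots,i_a)$. The least codes of the two structures differ at some atom. Thus the structures disagree on the statement that there is an enumeration $\bar x$ which satisfies this atom and whose code is at most the code of every enumeration $\bar y$.

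The formula $\forall z\bigvee_i z=x_i$ says that $\bar x$ is an enumeration. The formula $\bigvee_i(u=x_i\land v=y_i)$ says that $u$ and $v$ have the same index. Finally,
\[
v\neq x_1\land(u=x_1\lor(v\neq x_2\land(u=x_2\lor\cdots)))
\]
says that $u$ precedes $v$ in $\bar x$. Each has size $O(N)$, and a constant number of copies express the lexicographic comparison of two codes.
\end{proof}

We state hardness in terms of promise problems.

\begin{definition}
Let $\mathrm{m}\in\{\size,\var\}$ and $0<\varepsilon<\gamma<1$. The problem $\Gap_{\mathrm m}(\varepsilon,\gamma)$ has the following form.

\noindent\textbf{Input:} Structures $\A$ and $\B$ with $N$ elements each.

\noindent\textbf{Output:} \texttt{yes} if $\mathrm{m}(\A,\B)\leq N^{\varepsilon}$, and \texttt{no} if $\A\equiv^{\lfloor N^{\gamma}\rfloor}\B$. In all other cases either answer is allowed.
\end{definition}

\section{Parity Systems and their Compression}

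In this section we first translate parity systems into structures. We then prove the compression theorem, which lets us apply the translation to systems of exponential size.

\subsection{From Parity Systems to Structures}

\begin{lemma}\label{lem:structures}
Fix $a\geq 3$. From an explicitly given system $\Sigma=(V,\mathcal A,x_*)$ with axioms of size at most $a$, one can compute in polynomial time structures $\A_0,\A_1$ with $2|V|$ elements, one binary relation and one $a$-ary relation. If $a=3$, one can also compute graphs $G_0,G_1$ with the same number $N$ of vertices, where $|V|\leq N=O(|V|+|\mathcal A|)$. Both pairs have the following properties.
\begin{enumerate}
\item If $\Sigma$ has a refutation of width $w$ and depth $D$, then the pair has a separator with $O(w)$ variables and size $O(w(D+1))$.
\item If $\Sigma$ has no refutation of width at most $ak+1$, where $k\geq1$, then the pair is $\equiv^k$-equivalent.
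\end{enumerate}
\end{lemma}
\begin{proof}
For $c\in\{0,1\}$, take the equations given by the nonempty axioms together with the equation $x_*=c$. A \emph{literal} is a pair $(x,i)\in V\times\F_2$, and $i$ is its \emph{value}. A \emph{violation} consists of an equation and one literal for each of its variables, chosen so that the values falsify the equation.

The elements of $\A_c$ are the literals. The binary relation joins $(x,0)$ and $(x,1)$ in both directions. The $a$-ary relation contains the tuples whose set of entries is the set of literals of a violation.

The graph $G_c$ has a vertex for each literal and for each violation. We join $(x,0)$ to $(x,1)$ and each violation to its literals. We attach five pendant vertices to each literal and one to each violation. The literals are then the vertices of degree at least five, and the violations are those of degree between two and four.

In either setting, formulas of constant size define the set $\Lit$ of literals and the relation $\Same$ that holds between literals of the same variable.

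\smallskip
\emph{Claim 1.} All tuples below have length $w$. Let $\varphi_0(\bar u)$ say that all literals of some violation occur in $\bar u$. It has size $O(w)$. Define $\varphi_{j+1}(\bar u)$ as
\[
\exists\bar y\Big(\bigwedge_i\Lit(y_i)\land\forall\bar z\Big(\bigwedge_i\Same(y_i,z_i)\to\exists\bar u'\big(\bar u'\subseteq\bar u\bar z\land\varphi_j(\bar u')\big)\Big)\Big),
\]
where $\bar u'\subseteq\bar u\bar z$ abbreviates $\forall x(\bigvee_i x=u_i'\to\bigvee_i(x=u_i\lor x=z_i))$. Let
\[
\varphi:=\exists y\Big(\Lit(y)\land\forall z\Big(\Same(y,z)\to\exists\bar u\big(\bigwedge_i u_i=z\land\varphi_D(\bar u)\big)\Big)\Big).
\]
Each level adds $O(w)$ symbols. By swapping the names $\bar u$ and $\bar u'$ from one level to the next we need only $4w+O(1)$ variables. Taking $\bar u'=\bar u$ shows that $\varphi_j$ implies $\varphi_{j+1}$ in our structures.

Let $c=0$. No violation consists only of literals of value $0$. Choosing such literals for the universally quantified $z$ and $\bar z$ shows that $\varphi$ is false.

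Let $c=1$. Suppose that $v$ is a line of the refutation whose subtree has depth at most $j$. Suppose also that $\bar u$ lists one literal for each variable of $v$, possibly with repetitions, and that an odd number of these literals have value $1$. We claim that $\varphi_j(\bar u)$ holds. If $v$ is a leaf, the literals form a violation. If $v=v'+v''$, let $\bar y$ include a literal for each variable of $v'\cap v''$. Any admissible $\bar z$ supplies a value for each of these variables. Now all of $v'\cup v''$ has values, and one of $v',v''$ has odd parity. We let $\bar u'$ list its literals and apply induction.

Finally, choose $y=(x_*,0)$ in $\varphi$. If $z=(x_*,0)$, we have a violation. If $z=(x_*,1)$, the claim applies to the root. So $\varphi$ is true.

\smallskip
\emph{Claim 2.} Put $K=ak+1$. For $U\subseteq V$ with $|U|\leq K$, let $\mathcal D_U$ consist of the subsets of $U$ that have a derivation of width at most $K$. This is a vector space, and it contains all axioms included in $U$. Call an assignment $\eta:U\to\F_2$ \emph{good} if $x_*\in U$, $\eta(x_*)=1$, and $\eta$ sums to $0$ on every member of $\mathcal D_U$.

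The assignment $x_*\mapsto 1$ is good by assumption. Restrictions of good assignments to sets containing $x_*$ are good. Moreover, a good $\eta$ extends to a good assignment on any $U'\supseteq U$ with $|U'|\leq K$. Indeed, $\eta$ is a linear functional on $2^U$ that vanishes on $\mathcal D_{U'}\cap2^U=\mathcal D_U$, so it extends to a functional on $2^{U'}$ that vanishes on $\mathcal D_{U'}$.

Divide the elements into groups. The group of a variable consists of its literals, and in a graph the group of an equation consists of its violations. Pendant vertices join the group of their neighbour. Each group involves at most $a$ variables. If a good $\eta$ is defined on them, then the shift $(x,i)\mapsto(x,i+\eta(x))$ induces a bijection from the group for $c=0$ to the group for $c=1$.

Duplicator maintains a good assignment on $x_*$ and the variables involved in the pebbled groups, such that all pebble pairs are related by its shift. When a pair is lifted, she restricts the assignment accordingly. For each group separately she takes a good extension to the variables of that group, and she uses its shift on that group. This defines her bijection. When the pair is placed, she keeps the extension belonging to the chosen group. The domain never exceeds $ak+1$ variables. A single good shift preserves equality, the pairing of literals, and the violations of every equation within its domain. Hence the pebbles always define a partial isomorphism.
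\end{proof}

\subsection{Sparse Encodings of Field Elements}\label{sec:encoding}

Fix an integer $t\geq1$ and let $b,d\geq2$. Put $T=b^t$, and let $q$ be the least power of two with $q\geq 2tbd$. Let $\F$ be the field with $q$ elements, let $\E=\F(\xi)$ be its extension of degree $d$, and let $\Ebar$ be an algebraic closure. The fields $\F$ and $\E$ can be constructed deterministically in time polynomial in $q$ \cite{Shoup}. Fix an element $\alpha_*\in\E$ and put
\[
Z=(\F\times\F^t)\cup\{*\},\qquad H(\alpha)=\big(\alpha^{i+j}\big)_{0\leq i,j<T},
\]
with $0^0=1$. In our applications $\E$ has exponential size, $Z$ has polynomial size, and $q$ is a small power of $T$.

\begin{lemma}\label{lem:encoding}
There are an $\F_2$-linear map $M:2^Z\to\E^{T\times T}$ and sets $\enc(\alpha)\subseteq Z$, for $\alpha\in\E$, with the following properties.
\begin{enumerate}
\item $\rank\,M(y)\leq|y|$ for all $y\subseteq Z$.
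\item $M(\enc(\alpha))=H(\alpha)$ and $|\enc(\alpha)|\leq q$, and $\enc(\alpha_*)=\{*\}$.
\item If $I\subseteq\E$ and $|I|\leq T$, then $\big|\sum_{\alpha\in I}\enc(\alpha)\big|\geq|I|$.
\end{enumerate}
The map $M$ is computable in time polynomial in $|Z|$. The set $\enc(\alpha)$ is computable in time polynomial in $q$, with an exponent independent of $t$.
\end{lemma}
\begin{proof}
For $j<T$ with digits $j_0,\dots,j_{t-1}$ in base $b$, put $m_j(u)=u_0^{j_0}\cdots u_{t-1}^{j_{t-1}}$. Lagrange interpolation gives elements $\lambda_p\in\E$ such that
\[
f(\xi)=\sum_{p\in\F}\lambda_pf(p)\qquad\text{for all $f\in\F[X]$ of degree less than $q$.}
\]
Define $M(\{*\})=H(\alpha_*)$ and $M(\{(p,u)\})=\big(\lambda_p\,m_i(u)\,m_j(u)\big)_{i,j<T}$, and extend linearly. These matrices have rank at most one, which proves 1.

Let $\alpha\neq\alpha_*$. For $h<t$, let $Q_h\in\F[X]$ be the polynomial of degree less than $d$ with $Q_h(\xi)=\alpha^{b^h}$. Write $Q=(Q_0,\dots,Q_{t-1})$ and put
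\[
\enc(\alpha)=\{(p,Q(p))\mid p\in\F\}.
\]
The polynomial $m_i(Q)\,m_j(Q)$ has degree less than $2tbd\leq q$, and its value at $\xi$ is $\alpha^{i+j}$. The interpolation formula now gives 2.

For 3, the image of the sum under $M$ is $WW^{\top}$, where $W=(\alpha^i)_{i<T,\,\alpha\in I}$. This Vandermonde matrix has a left inverse, so $WW^{\top}$ has rank $|I|$. Now apply 1. The time bounds follow from the definitions, since $t,b,d\leq q$ and $T\leq|Z|$.
\end{proof}

Call $y\subseteq Z$ \textbf{legal} if there are $\mu_0,\dots,\mu_{2T-2}\in\E$ with
\[
M(y)=(\mu_{i+j})_{i,j<T}\qquad\text{and}\qquad\mu_{2j}=\mu_j^2\ \text{ for all } j<T.
\]
Squaring is additive in characteristic two, so the legal sets form an $\F_2$-subspace. For legal $y$, let $\mu_y$ be the $\Ebar$-linear functional with $\mu_y(X^j)=\mu_j$ on the polynomials of degree at most $2T-2$. Every $\enc(\alpha)$ is legal, and its functional is evaluation at $\alpha$.

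A small legal set need not be a sum of encodings. The next lemma shows that it can nevertheless be decoded.

\begin{lemma}\label{lem:decoding}
To each legal $y$ with $|y|\leq T/2$ one can assign a set $\dec(y)\subseteq\E$ so that the following hold.
\begin{enumerate}
\item $|\dec(y)|\leq|y|$, and $\dec(\{*\})=\{\alpha_*\}$.
\item If $y,y'$ are legal and $|y|+|y'|\leq T/2$, then $\dec(y+y')=\dec(y)+\dec(y')$.
\item Let $y,y'$ be legal with $|y|+|y'|\leq T/2$, and let $P\in\E[X]$ have degree one or two. If $\mu_{y'}(X^j)=\mu_y(P^j)$ for all $j<T/2$, then
\[
\dec(y')=\sum_{\beta\in\dec(y)}\{P(\beta)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first find a set $R(y)\subseteq\Ebar$ of size at most $|y|$ such that
\begin{equation}\label{eq:roots}
\mu_y(f)=\sum_{\alpha\in R(y)}f(\alpha)\qquad\text{whenever }\deg f<T.
\end{equation}
The first $|y|+1$ columns of $M(y)$ are linearly dependent. Hence there is a nonzero polynomial $g$ of degree at most $|y|$ with $\mu_y(X^jg)=0$ for all $j<T$. By division with remainder, for $\deg f<T$ the value $\mu_y(f)$ depends only on $f\bmod g$. If $g$ is constant, we take $R(y)=\emptyset$. Otherwise we obtain a linear functional $\nu$ on the algebra $\Ebar[X]/(g)$.

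If $f=\sum_j f_jX^j$ has degree less than $\deg g\leq T/2$, then $\deg f^2<T$ and
\[
\nu(f^2)=\sum_jf_j^2\mu_{2j}=\sum_jf_j^2\mu_j^2=\nu(f)^2 .
\]
Thus $\nu$ commutes with squaring. It therefore vanishes on nilpotent elements and maps idempotents to $\{0,1\}$. By the Chinese remainder theorem there are idempotents $e_\alpha$, one for each distinct root $\alpha$ of $g$, such that $f-\sum_\alpha f(\alpha)e_\alpha$ is nilpotent for every $f$. So \eqref{eq:roots} holds with $R(y)=\{\alpha\mid\nu(e_\alpha)=1\}$.

We use the following consequence of the Vandermonde determinant: two finite subsets of $\Ebar$ are equal if they differ in at most $h$ elements and have the same power sums for all exponents $j<h$. In particular, $R(y)$ is the only set of size at most $T/2$ that satisfies \eqref{eq:roots}. Its power sums lie in $\E$, so uniqueness shows that $R(y)$ is invariant under the automorphism $\alpha\mapsto\alpha^{|\E|}$.

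Put $\dec(y)=R(y)\cap\E$. Claims 1 and 2 follow from the size bound and uniqueness. In claim 3, the sets $R(y')$ and $\sum_{\beta\in R(y)}\{P(\beta)\}$ have the same power sums for $j<T/2$, because $\deg P^j<T$. They differ in at most $T/2$ elements, so they are equal. It remains to intersect them with $\E$. Suppose that $\beta\notin\E$ and $P(\beta)=\alpha\in\E$. Then the roots of $P-\alpha$ are $\beta$ and $\beta^{|\E|}\neq\beta$. Both or neither belong to $R(y)$, so their contributions cancel. Only the elements $\beta\in\dec(y)$ remain.
\end{proof}

\subsection{From Circuits to Quadratic Rules}

Lemma~\ref{lem:decoding} lets linear conditions verify a quadratic map. We next show that such maps suffice to simulate circuits.

\begin{definition}
A \textbf{quadratic system} over $\E$ is a parity system with variables $[\sigma,\alpha]$, where $\sigma$ belongs to a finite set $S$ of \textbf{sorts} and $\alpha\in\E$. It is given by a target and a list of rules. A \textbf{rule} of length $h$ is a list $(\sigma_1,P_1),\dots,(\sigma_h,P_h)$, where $\sigma_i\in S$ and each $P_i\in\E[X]$ has degree one or two. For every $\beta\in\E$ the rule contributes the axiom $\sum_i[\sigma_i,P_i(\beta)]$. Here we identify a variable with its singleton.
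\end{definition}

\begin{lemma}\label{lem:quadratic}
Let $\Sigma$ be described by a circuit of size $s$, and let $|\E|=2^e$ with $e\geq2s$. In time polynomial in $e$ one can compute a quadratic system $\Sigma_\E$ with $O(se)$ sorts and rules, each rule of length at most $s+1$, such that the following hold.
\begin{enumerate}
\item A refutation of $\Sigma$ of width $w$ and depth $D$ gives a refutation of $\Sigma_\E$ of width $w+O(s^2e)$ and depth $D+O(\log e)$.
\item A refutation of $\Sigma_\E$ of width $w$ gives a refutation of $\Sigma$ of width at most $sw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an $\F_2$-basis of $\E$ and write $\alpha_1,\dots,\alpha_e$ for the bits of $\alpha$. For each position $g$ there is $\kappa\neq0$ with $\alpha_g=\mathrm{Tr}(\kappa\alpha)$ for all $\alpha$, where $\mathrm{Tr}$ is the trace to $\F_2$. The kernel of the trace is $\{\beta^2+\beta\mid\beta\in\E\}$. Hence each set $\{\alpha\mid\alpha_g=c\}$ is the image of $\E$ under a polynomial $\kappa^{-1}(X^2+X)+\kappa'$, which can be found by linear algebra. It follows that, for any fixed $\gamma\in\E$, a single rule produces the axioms $[\sigma,\alpha]+[\sigma',\alpha+\gamma]$ for exactly those $\alpha$ with $\alpha_g=c$. The same holds for the axioms $[\sigma,\alpha]$.

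We read the first $s$ bits of $\alpha$ as values of the nodes of the circuit. Call $\alpha$ \emph{correct} if these values respect all gates. This condition is a conjunction of $h=O(s)$ clauses, each with at most three literals. For any $\alpha$, correct or not, let $A(\alpha)$ be the sum of the $r$ output words read from $\alpha$. The axioms of $\Sigma$ are the sets $A(\alpha)$ with $\alpha$ correct.

Call the last $m$ bits the \emph{register}. For a word $x$, let $\iota(x)\in\E$ have $x$ in the register and zeros elsewhere. For $1\leq i\leq r$ and $1\leq g\leq e$, define a map $f_{i,g}$ on $\E$ as follows. If $\alpha_g=0$, it does nothing. If $\alpha_g=1$, it clears bit $g$, and if $g$ is the $j$th node of the $i$th output word, it also flips the $j$th bit of the register. In each of the two cases it adds a constant. Applying $f_{i,e},f_{i,e-1},\dots,f_{i,1}$ in this order turns $\alpha$ into $\iota(x)$, where $x$ is the $i$th output word read from $\alpha$.

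The sorts are $\tau_0,\dots,\tau_h$ and the pairs $(i,g)$ with $1\leq i\leq r$ and $0\leq g\leq e$. All pairs $(i,0)$ are identified with one sort $\circ$. The target is $[\circ,\iota(x_*)]$, and the axioms are
\begin{align*}
&\text{(a)}\quad[\tau_0,\alpha]+\textstyle\sum_{i}[(i,e),\alpha] &&\text{for all }\alpha,\\
&\text{(b)}\quad[\tau_{j-1},\alpha]+[\tau_j,\alpha] &&\text{if $\alpha$ satisfies the $j$th clause},\\
&\text{(c)}\quad[\tau_h,\alpha] &&\text{for all }\alpha,\\
&\text{(d)}\quad[(i,g),\alpha]+[(i,g-1),f_{i,g}(\alpha)] &&\text{for all }\alpha,\\
&\text{(e)}\quad[\circ,\alpha] &&\text{if the register of $\alpha$ begins with }0.
\end{align*}
In (b) we use one rule for each literal of the clause, and in (d) one rule for each value of $\alpha_g$.

For claim 1, rename each variable $x$ to $[\circ,\iota(x)]$. Let $\alpha$ be correct and start from axiom (a). Axioms (b) and (c) remove its first variable, axioms (d) move the others to the sort $\circ$, and axioms (e) remove the words that denote $\emptyset$. So the renamed $A(\alpha)$ is a sum of $O(se)$ axioms. We derive it by a balanced tree.

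For claim 2 we substitute a set of at most $r\leq s$ variables of $\Sigma$ for each variable of $\Sigma_\E$. Replace $[\tau_j,\alpha]$ by $A(\alpha)$ if $\alpha$ satisfies the first $j$ clauses, and by $\emptyset$ otherwise. Replace $[(i,g),\alpha]$ by the word in the register after $f_{i,g},\dots,f_{i,1}$ have been applied to $\alpha$. For $g=0$ this does not depend on $i$. Extend the substitution linearly. Axioms (a), (b), (d) and (e) become $\emptyset$. Axioms (c) become $\emptyset$ or axioms of $\Sigma$. The target becomes $x_*$.
\end{proof}

\subsection{The Compression Theorem}

\begin{theorem}\label{thm:compression}
For every $\delta>0$ there are a constant $c$ and a polynomial-time algorithm with the following behaviour. The input is a circuit of size $s$ describing a parity system $\Sigma$, and a number $K\geq3$ in unary. The output is an explicit system $\Sigma'$ with axioms of size at most three. It has at least $K$ variables, and at most $s^cK^{3+\delta}$ variables and axioms. Moreover:
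\begin{enumerate}
\item If $\Sigma$ has a refutation of width $w$ and depth $D$, then $\Sigma'$ has a refutation of width at most $ws^cK^{\delta}$ and depth at most $D+c\log(sK)$.
\item If $\Sigma'$ has a refutation of width at most $K$, then $\Sigma$ has a refutation of width at most $8s^2K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Section~\ref{sec:encoding} with $t=\lceil3/\delta\rceil$, $b=\lceil(10K)^{1/t}\rceil$ and $d=2s$. Then
\[
T\geq10K,\qquad q=O(sK^{1/t}),\qquad|Z|=O(s^{t+1}K^{1+1/t}),
\]
where the constants depend on $\delta$. Apply Lemma~\ref{lem:quadratic}, with $e=d\log_2q$, to obtain $\Sigma_\E$. Let $S$ be its set of sorts, and choose $\alpha_*$ so that its target is $[\circ,\alpha_*]$.

\smallskip
\emph{A linear code for the rules.} For each rule $\rho=((\sigma_1,P_1),\dots,(\sigma_h,P_h))$ take $h+1$ copies of $Z$, and let $Y$ be the disjoint union of all these copies. A set $y\subseteq Y$ has components $y_{\rho,0},\dots,y_{\rho,h}\subseteq Z$ for each $\rho$. Let $\mathcal C$ consist of the sets $y$ whose components are all legal and satisfy
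\[
\mu_{y_{\rho,i}}(X^j)=\mu_{y_{\rho,0}}(P_i^{\,j})\qquad\text{for all $\rho$, all $1\leq i\leq h$ and all $j<T/2$.}
\]
These are polynomially many $\F_2$-linear conditions. By Gaussian elimination we find sets $C_1,\dots,C_{|Y|}\subseteq Y$ such that $y\in\mathcal C$ if and only if every $|y\cap C_\ell|$ is even. Define a linear map $\pi:2^Y\to2^{S\times Z}$ by
\[
\pi(y)=\sum_\rho\sum_{i\geq1}\{\sigma_i\}\times y_{\rho,i}.
\]
Note that $|\pi(y)|\leq|y|$.

\smallskip
\emph{The system $\Sigma'$.} Put $L=(K+1)|Y|$, and extend the list of checks periodically to $C_1,\dots,C_L$. The variables are the elements of $S\times Z$, the pairs $(z,\ell)$ with $z\in Y$ and $0\leq\ell\leq L$, and further variables $\mathsf c_1,\dots,\mathsf c_L$. The target is $(\circ,*)$. For each $z\in Y$ there is a chain of axioms
\begin{align*}
a(z,0)&=\pi(\{z\})+\{(z,0)\},\\
a(z,\ell)&=\{(z,\ell-1),(z,\ell)\}+
\begin{cases}\{\mathsf c_\ell\}&\text{if }z\in C_\ell\\ \emptyset&\text{otherwise}\end{cases}
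\qquad(1\leq\ell\leq L),\\
a(z,L+1)&=\{(z,L)\}.
\end{align*}
Since $|Y|=O(s^2e|Z|)$, there are $O(Ks^4e^2|Z|^2)$ variables and axioms. This is at most $s^cK^{3+\delta}$ for a suitable $c$.

For sets $y^0,\dots,y^{L+1}\subseteq Y$, the sum of all axioms $a(z,\ell)$ with $z\in y^\ell$ is
\begin{equation}\label{eq:sum}
\pi(y^0)\ +\ \sum_{\ell=0}^{L}(y^\ell+y^{\ell+1})\times\{\ell\}\ +\ \{\mathsf c_\ell\mid 1\leq \ell\leq L,\ |y^\ell\cap C_\ell|\text{ is odd}\}.
\end{equation}

\smallskip
\emph{Proof of 1.} Let $y\in\mathcal C$. For each $\ell$, add up the axioms $a(z,\ell)$ with $z\in y$ by a balanced tree. The variable $\mathsf c_\ell$ cancels. Then add the results by a balanced tree over intervals of $\ell$. These sums telescope. We obtain a derivation of $\pi(y)$ of width at most $2|y|+1$ and depth $O(\log L)=O(\log(sK))$.

Now take the refutation of $\Sigma_\E$ given by Lemma~\ref{lem:quadratic}, and substitute $\{\sigma\}\times\enc(\alpha)$ for each variable $[\sigma,\alpha]$. This multiplies the width by at most $q$ and turns the root into $\{(\circ,*)\}$. The axiom given by $\rho$ and $\beta$ becomes $\pi(y)$, where $y_{\rho,0}=\enc(\beta)$, $y_{\rho,i}=\enc(P_i(\beta))$, and the components for other rules are empty. This $y$ belongs to $\mathcal C$ and has size at most $(s+2)q$. We derive $\pi(y)$ as above. The stated bounds follow for a sufficiently large $c$.

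\smallskip
\emph{Proof of 2.} Consider a refutation of $\Sigma'$ of width at most $K$. We attach sets $y^0,\dots,y^{L+1}$ to every node so that its line equals \eqref{eq:sum}. At a leaf $a(z,\ell)$ we put $y^\ell=\{z\}$ and leave the other sets empty. At a leaf $\emptyset$ all sets are empty. At an inner node we add the sets of the two children. These sets may be large.

Fix a node $\nu$ with line $v$. Split $1,\dots,L$ into $K+1$ blocks of $|Y|$ consecutive indices. Since $|v|\leq K$, some block has no index $\ell$ for which $v$ contains $\mathsf c_\ell$ or a variable $(z,\ell)$. By \eqref{eq:sum}, the set $y^\ell$ is constant on this block and passes all the checks. Call this set $\hat y(\nu)$, so $\hat y(\nu)\in\mathcal C$. We have $|\hat y(\nu)+y^0|\leq\sum_\ell|y^\ell+y^{\ell+1}|$, and \eqref{eq:sum} shows that this sum is at most $|v|-|\pi(y^0)|$. Therefore
\begin{equation}\label{eq:near}
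|\hat y(\nu)+y^0|\leq K\qquad\text{and}\qquad|\pi(\hat y(\nu))|\leq K.
\end{equation}
Three facts follow.
\begin{enumerate}
\item[(i)] At a leaf, $|\hat y(\nu)|\leq K+1\leq3K$.
\item[(ii)] If $\nu$ has children $\nu'$ and $\nu''$, then $\hat y(\nu)+\hat y(\nu')+\hat y(\nu'')$ is a member of $\mathcal C$ of size at most $3K$. This holds because the three sets $y^0$ sum to $\emptyset$.
\item[(iii)] At the root all sets $y^\ell$ are equal, so $\pi(\hat y(\nu))=\{(\circ,*)\}$.
\end{enumerate}

Call $u\subseteq S\times Z$ legal if its component $u_\sigma\subseteq Z$ is legal for each sort $\sigma$. If also $|u|\leq T/2$, put $\dec(u)=\{[\sigma,\alpha]\mid\alpha\in\dec(u_\sigma)\}$. By Lemma~\ref{lem:decoding}, this map does not increase size, and it respects any sum of legal sets whose sizes total at most $5K\leq T/2$. For $y\in\mathcal C$ the set $\pi(y)$ is legal. If moreover $|y|\leq3K$, then claims 2 and 3 of that lemma give
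\begin{equation}\label{eq:axioms}
\dec(\pi(y))=\sum_\rho\ \sum_{\beta\in\dec(y_{\rho,0})}\ \sum_{i\geq 1}[\sigma_i,P_i(\beta)].
\end{equation}
This is a sum of at most $3K$ axioms of $\Sigma_\E$.

Relabel each node $\nu$ with $\dec(\pi(\hat y(\nu)))$. By \eqref{eq:near} the new labels have size at most $K$. By (i) and \eqref{eq:axioms}, the label of a leaf is a sum of at most $3K$ axioms. By (ii), additivity and \eqref{eq:axioms}, the label of an inner node is the sum of the labels of its children and at most $3K$ axioms. By (iii), the root is labelled with the target of $\Sigma_\E$. Inserting the extra axioms one at a time gives a refutation of $\Sigma_\E$ of width at most $2K+3K(s+1)\leq8sK$. Lemma~\ref{lem:quadratic} turns it into a refutation of $\Sigma$ of width at most $8s^2K$.
\end{proof}

\section{Computational Complexity}

We now apply the compression theorem to systems that simulate alternating Turing machines. Recall that alternating polynomial time is $\PSPACE$ and alternating polynomial space is $\EXPTIME$ \cite{CKS}.

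\subsection{Simulating Alternation}

\begin{lemma}\label{lem:machine}
For every alternating machine that uses polynomial space there is a constant $c_0$ such that the following holds for every fixed $t$. From an input of sufficiently large length $n$ one can compute in polynomial time a circuit of size at most $n^{c_0}$ that describes a parity system $\Sigma$ with these properties.
\begin{enumerate}
\item If the machine accepts, $\Sigma$ has a refutation of width at most $n^{c_0}$. If the machine also runs in polynomial time, this refutation has depth at most $n^{c_0}$.
\item If the machine does not accept, $\Sigma$ has no refutation of width at most $n^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Code configurations by $m=n^{O(1)}$ bits, and assume that each non-halting configuration has two successors. We use implications $B\Rightarrow u$, where $B$ is a set of configurations. An accepting configuration $u$ has the implication $\emptyset\Rightarrow u$. If $u$ has successors $u_1,u_2$, then it has the implication $\{u_1,u_2\}\Rightarrow u$ when it is universal, and the implications $\{u_1\}\Rightarrow u$ and $\{u_2\}\Rightarrow u$ when it is existential. Call a configuration \emph{winning} if it belongs to the least set closed under the implications. The machine accepts if and only if the initial configuration $u_*$ is winning.

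Use Section~\ref{sec:encoding} with the given $t$, with $b=n$ and $d=m+t+3$, and with any $\alpha_*$. Thus $T=n^t$. Put $\Lambda=Z\times\{1,2,3\}$. An implication $\rho$ is named by $m+1$ bits, and an element $\lambda\in\Lambda$ by $t+2$ elements of $\F$. So we can code the pairs $(\rho,\lambda)$ injectively as elements $\langle\rho,\lambda\rangle$ of $\E\cong\F^d$. Put
\[
\Gamma(\rho,\lambda)=\enc(\langle\rho,\lambda\rangle)\times\{1,2,3\}\subseteq\Lambda.
\]
The variables of $\Sigma$ are the pairs $(u,\lambda)$, and the target is $(u_*,\lambda_*)$ for some fixed $\lambda_*$. For each implication $\rho=(B\Rightarrow u)$ and each $\lambda\in\Lambda$ there is an axiom
\[
A(\rho,\lambda)=\{(u,\lambda)\}+B\times\Gamma(\rho,\lambda).
\]
It has size at most $6q+1$, where $q=O(nm)$. By Lemma~\ref{lem:encoding} it is computable from $(\rho,\lambda)$ in time polynomial in $n$, with an exponent independent of $t$. This gives the circuit. Inputs that code no pair produce the empty axiom.

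\smallskip
\emph{Claim 1.} Suppose that $u$ becomes winning at stage $j$ of the closure, by the implication $\rho$. Starting from $A(\rho,\lambda)$, remove the variables in $B\times\Gamma(\rho,\lambda)$ one at a time, using derivations of their singletons. By induction on $j$, every $\{(u,\lambda)\}$ has a derivation of width at most $6q+1$ and depth at most $6qj$. For a polynomial-time machine, $u_*$ becomes winning at a polynomially bounded stage.

\smallskip
\emph{Claim 2.} Suppose that $u_*$ is not winning and that there is a refutation of width at most $T$. Delete from every line all variables $(u,\lambda)$ with $u$ winning. Call $(\rho,\lambda)$ \emph{live} if $\rho$ has a premise that is not winning. The axioms of all other pairs become empty.

Let $I$ be a set of at most $T$ live pairs. We show that the sum of their reduced axioms has size at least $2|I|$. For a configuration $u$ that is not winning, let $I_u$ consist of the pairs in $I$ that have $u$ as a premise. These premises contribute the set $\{u\}\times\sum_{(\rho,\lambda)\in I_u}\Gamma(\rho,\lambda)$, which has size at least $3|I_u|$ by Lemma~\ref{lem:encoding}. The contributions for different $u$ are disjoint, and the sets $I_u$ cover $I$. So the premises contribute at least $3|I|$ variables, and the conclusions cancel at most $|I|$ of them.

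For a node of the refutation, let $I$ be the set of live pairs used an odd number of times at the leaves below it. The reduced line is the sum of their reduced axioms. We claim that $|I|\leq T/2$. At a leaf $|I|\leq1$. At an inner node induction gives $|I|\leq T$, so the previous paragraph and the width bound give $2|I|\leq T$. Thus the previous paragraph applies at every node, and every reduced line is empty or has size at least two. But the reduced root is $\{(u_*,\lambda_*)\}$, a contradiction.
\end{proof}

\subsection{Graphs}

\begin{theorem}\label{thm:graphs}
Let $0<\varepsilon<1/6$. On graphs, and under polynomial-time many-one reductions,
\begin{enumerate}
\item $\Gap_{\size}(\varepsilon,1/3-\varepsilon)$ is $\PSPACE$-hard, and
\item $\Gap_{\var}(\varepsilon,1/3-\varepsilon)$ is $\EXPTIME$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an alternating machine for the given language. It runs in polynomial time for claim 1 and in polynomial space for claim 2. Let $c_0$ be its constant from Lemma~\ref{lem:machine}. Put $\delta=\varepsilon/4$, and let $c$ be the constant from Theorem~\ref{thm:compression}. Choose an integer $h$ with $\delta h\geq(c+2)c_0+1$.

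We may assume that the input length $n$ is large. Put $K=n^h$. Apply Lemma~\ref{lem:machine} with $t=2h$ to obtain $\Sigma$, described by a circuit of size $s\leq n^{c_0}$. The choice of $h$ ensures that
\[
s^cn^{2c_0}=o(K^\delta)\qquad\text{and}\qquad8s^2K\leq K^2=n^{t}.
\]
Apply Theorem~\ref{thm:compression} to obtain $\Sigma'$, and Lemma~\ref{lem:structures} to obtain $G_0$ and $G_1$. Their number $N$ of vertices satisfies $K\leq N\leq K^{3+2\delta}$.

Suppose that the machine accepts. Then $\Sigma'$ has a refutation of width at most $n^{c_0}s^cK^\delta$. Hence $\var(G_0,G_1)\leq K^{2\delta}\leq N^\varepsilon$. If the machine runs in polynomial time, the refutation has depth $O(n^{c_0})$, and so also $\size(G_0,G_1)\leq K^{2\delta}\leq N^{\varepsilon}$.

Suppose that the machine does not accept. Then $\Sigma$ has no refutation of width at most $8s^2K$, so $\Sigma'$ has none of width at most $K$. Hence $G_0\equiv^kG_1$ for $k=\lfloor(K-1)/3\rfloor$. Since $(3+2\delta)(1/3-\varepsilon)<1$, we have $k\geq N^{1/3-\varepsilon}$.
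\end{proof}

\begin{corollary}\label{cor:exact}
The minimal separator problem for two graphs is $\PSPACE$-complete. Deciding, for two graphs and a number $k$, whether there is a separator with at most $k$ variables is $\EXPTIME$-complete, both with and without counting quantifiers.
\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{thm:graphs} with $k=\lfloor N^\varepsilon\rfloor$. If the graphs are not isomorphic, the sentence defining the first one is a separator, so we may assume that $k$ is polynomially bounded. We can then enumerate and evaluate all sentences of size at most $k$ in polynomial space. Equivalence with $k$ variables, with or without counting, is decidable in time $N^{O(k)}$ on graphs with at most $N$ vertices (see \cite{CFI,Grohe}).
\end{proof}

\begin{corollary}\label{cor:approx}
Fix $p\geq1$, $0<\varepsilon<1/3$ and $\mathrm m\in\{\size,\qn,\qr,\var\}$. Suppose that a polynomial-time algorithm, given non-isomorphic graphs $G,H$ with $N$ vertices each, outputs a number between $\mathrm m(G,H)$ and $\mathrm m(G,H)^p\,N^{1/3-\varepsilon}$. Then $\Ptime=\PSPACE$. For $\mathrm m=\var$, with or without counting quantifiers, no such algorithm exists.
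\end{corollary}
\begin{proof}
Run the reduction of Theorem~\ref{thm:graphs} with $\varepsilon'=\varepsilon/(p+2)$. Gaussian elimination tells us whether $\Sigma'$ has any refutation. If it has none, the machine does not accept. Otherwise the graphs are not isomorphic by Lemma~\ref{lem:structures}, and we run the algorithm. By \eqref{eq:measures}, its output is at most $N^{1/3-2\varepsilon'}$ if the machine accepts, and more than $N^{1/3-\varepsilon'}$ otherwise. So the language belongs to $\Ptime$. For $\mathrm m=\var$ this applies to every language in $\EXPTIME$, contradicting the time hierarchy theorem.
\end{proof}

\subsection{Relations of Higher Arity}

Our graphs need vertices for every axiom, whereas a relation of higher arity stores axioms as tuples. We can then reduce the number of variables by the substitution method of \cite{Razborov,BN} and approach the bound of Proposition~\ref{prop:linear}.

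\begin{theorem}\label{thm:arity}
For every $0<\varepsilon<1/6$ there is a vocabulary with two relation symbols, of arity $O(1/\varepsilon)$, over which $\Gap_{\size}(\varepsilon,1-\varepsilon)$ is $\PSPACE$-hard and $\Gap_{\var}(\varepsilon,1-\varepsilon)$ is $\EXPTIME$-hard under randomized polynomial-time reductions. The reductions err only on rejected inputs, and with probability $o(1)$.
\end{theorem}
\begin{proof}
Take $\delta$, $K$ and $\Sigma'$ from the proof of Theorem~\ref{thm:graphs}. The system $\Sigma'$ has at most $K^4$ variables. Let $x_*$ be its target. Let $\Lambda$ be a new set of size $\lceil K^{1+\delta}\rceil$, and put $g=\lceil20/\delta\rceil$. For each variable $x\neq x_*$ draw $g$ independent uniform elements of $\Lambda$, and let $\Gamma(x)$ be their sum. Put $\Gamma(x_*)=\{x_*\}$, and extend $\Gamma$ linearly to sets of variables.

We claim that with probability $1-o(1)$,
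\begin{equation}\label{eq:expansion}
|\Gamma(v)|\geq|v|\qquad\text{whenever }|v|\leq2K.
\end{equation}
It suffices to consider sets $v$ without $x_*$. Let $|v|=i\geq1$. If fewer than $gi/4$ of the $gi$ draws for $v$ repeat an earlier one, then at least $gi/2\geq i$ elements are drawn exactly once. The probability of at least $gi/4$ repetitions is at most $2^{gi}(2gK^{-\delta})^{gi/4}$. There are at most $K^{4i}$ choices of $v$, and $\delta g/4\geq5$. So the total failure probability is at most $\sum_{i\geq1}(O(1/K))^i=o(1)$.

Let $\Sigma''$ have the variables $\Lambda\cup\{x_*\}$, the target $x_*$, and the images under $\Gamma$ of the axioms of $\Sigma'$. These images have size at most $3g$. Applying $\Gamma$ to a refutation of $\Sigma'$ gives a refutation of $\Sigma''$ with the same depth and at most $g$ times the width.

Conversely, assume \eqref{eq:expansion} and consider a refutation of $\Sigma''$ of width at most $K$. At each leaf choose an axiom of $\Sigma'$, or $\emptyset$, with the required image, and add these along the same tree. Each new line $v$ has the old line as its image. We have $|v|\leq3\leq K$ at the leaves. At an inner node induction gives $|v|\leq2K$, and then $|v|\leq|\Gamma(v)|\leq K$. At the root $\Gamma(v+\{x_*\})=\emptyset$, so $v=\{x_*\}$ by \eqref{eq:expansion}. Thus $\Sigma'$ has a refutation of width at most $K$.

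Apply Lemma~\ref{lem:structures} to $\Sigma''$ with $a=3g$. The structures have $N=\Theta(K^{1+\delta})$ elements. On accepted inputs the relevant measure is $O(K^{2\delta})$, which is at most $N^\varepsilon$. On rejected inputs, if \eqref{eq:expansion} holds, the structures are $\equiv^k$-equivalent for $k=\lfloor(K-1)/a\rfloor$. Since $(1+\delta)(1-\varepsilon)<1$, we have $k\geq N^{1-\varepsilon}$.
\end{proof}

\section{Conclusion}

We proved that the minimal separator problem for first-order logic is $\PSPACE$-complete already for two explicitly given graphs. It remains hard across a polynomial gap, and the same gap is $\EXPTIME$-hard for the number of variables. Both results come from one compression theorem for parity systems.

The gap is optimal only for vocabularies whose arity grows as $\varepsilon$ decreases, and there our reduction is randomized. For graphs we do not know whether the exponent $1/3$ can be raised to $1$. The loss arises in Theorem~\ref{thm:compression}, where roughly $K$ coordinates pass through roughly $K$ checks, repeated $K+1$ times. A system of nearly linear size with the same two properties would close the gap.

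\begin{thebibliography}{99}
\small

\bibitem{AI} M.~Adler and N.~Immerman. An $n!$ lower bound on formula size. \emph{ACM Transactions on Computational Logic} 4(3), 2003.

\bibitem{BSW} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{Journal of the ACM} 48(2), 2001.

\bibitem{Berkholz} C.~Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Logical Methods in Computer Science} 9(4), 2013.

\bibitem{BN} C.~Berkholz and J.~Nordstr\"om. Near-optimal lower bounds on quantifier depth and Weisfeiler--Leman refinement steps. In \emph{LICS}, 2016.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4), 1992.

\bibitem{CFIKLS} M.~Carmosino, R.~Fagin, N.~Immerman, P.~Kolaitis, J.~Lenchner and R.~Sengupta. Multi-structural games and beyond. arXiv:2301.13329, 2023.

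\bibitem{CKS} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1), 1981.

\bibitem{GJKLV} T.~Geibinger, R.~Jaakkola, A.~Kuusisto, X.~Liu and M.~Vilander. Why this and not that? A logic-based framework for contrastive explanations. arXiv:2507.08454, 2025.

\bibitem{Grohe} M.~Grohe. Equivalence in finite-variable logics is complete for polynomial time. \emph{Combinatorica} 19(4), 1999.

\bibitem{GLN} M.~Grohe, M.~Lichter and D.~Neuen. The iteration number of the Weisfeiler--Leman algorithm. In \emph{LICS}, 2023.

\bibitem{GLNS} M.~Grohe, M.~Lichter, D.~Neuen and P.~Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler--Leman refinements. In \emph{FOCS}, 2023.

\bibitem{GUV} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM} 56(4), 2009.

\bibitem{Hella} L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation} 129(1), 1996.

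\bibitem{HV} L.~Hella and J.~V\"a\"an\"anen. The size of a formula as a measure of complexity. arXiv:1208.4803, 2012.

\bibitem{Jaakkola} R.~Jaakkola. Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions. arXiv:2610.34516, 2026.

\bibitem{JJKRV} R.~Jaakkola, T.~Janhunen, A.~Kuusisto, M.~F.~Rankooh and M.~Vilander. Explainability via short formulas: the case of propositional logic with implementation. In \emph{RCRA}, 2022.

\bibitem{KP} P.~Kolaitis and J.~Panttaja. On the complexity of existential pebble games. In \emph{CSL}, 2003.

\bibitem{LRS} M.~Lichter, S.~Ra{\ss}mann and P.~Schweitzer. Computational complexity of the Weisfeiler--Leman dimension. In \emph{CSL}, 2025.

\bibitem{MG} J.~Martens and J.~F.~Groote. Computing minimal distinguishing Hennessy--Milner formulas is NP-hard, but variants are tractable. In \emph{CONCUR}, 2023.

\bibitem{OpenAI} OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. Manuscript, 2026. Cited from memory.

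\bibitem{PV} F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In \emph{FOCS}, 2005.

\bibitem{Peterson} W.~W.~Peterson. Encoding and error-correction procedures for the Bose--Chaudhuri codes. \emph{IRE Transactions on Information Theory} 6(4), 1960.

\bibitem{Pezzoli} E.~Pezzoli. Computational complexity of Ehrenfeucht--Fra\"iss\'e games on finite structures. In \emph{CSL}, 1998.

\bibitem{Razborov} A.~Razborov. A new kind of tradeoffs in propositional proof complexity. \emph{Journal of the ACM} 63(2), 2016.

\bibitem{Seppelt} T.~Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. In \emph{MFCS}, 2024.

\bibitem{Shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation} 54, 1990.

\bibitem{VS} H.~Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. arXiv:2311.15885, 2023.

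\end{thebibliography}

\end{document}
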